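# Top-$K$ Ranking with an Uncertain Link: When the Dense Regime is Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study top-$K$ ranking of $n$ items when each pair is selected with probability $p$ and each selected pair is compared $L$ times. In the Bradley-Terry-Luce (BTL) model, Jang, Kim, Suh and Oh proved that a spectral method attains the optimal sample size $n\log n/\Delta^2$ for a score gap $\Delta$, provided that $p\gtrsim\sqrt{\log n/n}$. Later work removed this density condition. We determine how much of the guarantee survives when the logistic link is correct only up to an arbitrarily small, fixed error in value and slope.

First, we find the minimax error exponent up to constant factors, and attain it in polynomial time. For $\Delta\asymp1/n$ and error probability $1/n$, the density condition returns as an information-theoretic threshold: below it, no number of repetitions suffices for any scheme. The BTL sample size is attainable if and only if $p\gtrsim(\log n/n)^{1/3}$. Second, we exhibit one smooth, nearly logistic link under which the spectral method cannot resolve gaps $o(1/\sqrt{np})$, whatever the value of $L$.

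**Keywords:** Top-$K$ ranking, Unknown link function, Minimax lower bounds, Repeated comparisons, Spectral methods.

## 1. Introduction

Rankings are often inferred from a limited set of item pairs, each compared many times. Two items near the top-$K$ boundary then tend to face different opponents. To decide which is better, a ranking scheme must translate results against one set of opponents into results against another.

The BTL model (Bradley and Terry, 1952; Luce, 1959) makes this translation exact. Under that model, Chen and Suh (2015) showed that the minimax sample size for top-$K$ ranking on an Erdős-Rényi graph has order $n\log n/\Delta^2$. Jang et al. (2016) attained it with *Rank Centrality* (Negahban et al., 2017) alone, in the *dense regime* $p\gtrsim\sqrt{\log n/n}$, where every two items have a common opponent.

Their theorem invites two improvements. One is to allow sparser graphs, which Chen et al. (2019) did for all $p\gtrsim\log n/n$. The other is to relax the BTL assumption. Shah and Wainwright (2018) obtained the same sample size without any parametric assumption. However, as Jang et al. pointed out, their observation model spreads the comparisons over all pairs instead of repeating them on a fixed graph. We ask whether both improvements can be had at once. They cannot, and we determine the loss.

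**Main contributions.** We characterize the problem by a single quantity,

$$\mathcal I=np\,\min\{1,L\Delta^2\}\cdot\min\Big\{1,\;np\max\Big(\frac1n,\Delta,\frac1{\sqrt L}\Big)\Big\}.\tag{1}$$

The first factor is the information available in the BTL model. The second is the cost of not knowing the link. Whenever $\mathcal I\gtrsim\log n$, the minimax error probability is $\exp(-\Theta(\mathcal I))$.

The upper bound (Theorem 1) holds for every stochastically transitive model whose slopes are bounded above and below. The lower bound (Theorem 2) already holds in an arbitrarily small neighborhood of the BTL model. Together they give the sample complexity (Theorem 3), which has a phase of order $\Delta^{-4}$ and a phase in which it is infinite. Theorem 4 shows that Rank Centrality does not attain these limits.

**Related work.** Within the BTL model, Chen et al. (2022) found sharp constants for top-$K$ recovery. Lee et al. (2026) and Yang and Ma (2026) extended the entrywise analysis of Rank Centrality to semi-random and general graphs. These results rely on the exact logistic link.

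Outside that model, the counting rule of Shah and Wainwright (2018), applied to one comparison per edge, resolves gaps of order $\sqrt{\log n/(np)}$. Chen et al. (2017) studied repeated comparisons under stochastic transitivity on the complete graph. Pananjady et al. (2020) studied estimation of the preference matrix on incomplete graphs. Closest in spirit is the identification analysis of Crippa and Fedchenko (2024), who showed that nonparametric models need much denser graphs than parametric ones. The qualitative importance of common opponents is therefore known. To our knowledge, the joint dependence on $p$, $L$ and $\Delta$ is not, and neither is a polynomial loss arbitrarily close to the BTL model.

Our proofs borrow several ideas. Sorting and grouping opponents to sharpen comparisons appears in Mao et al. (2020) and Liu and Moitra (2020). The stability of sorting by wins was studied by Coppersmith et al. (2010). Keeping only closely matched observations is used for treatment effects by Gao and Han (2020). Lower bounds driven by collisions in a random design appear in Robins et al. (2009). We add a recursive way to match opponents whose scores are unobserved, and a multiscale prior that makes the converse tight with no logarithmic loss.

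**Notation.** We write $[n]=\{1,\dots,n\}$ and $\sigma(x)=1/(1+e^{-x})$. The Erdős-Rényi graph is $\mathcal G_{n,p}$, and $i\sim j$ denotes adjacency. The constants $c,C,c_1,c_2,\dots$ and those hidden in $\lesssim,\gtrsim,\asymp$ are positive and depend only on the class parameters $\kappa,s,\eta$ defined below. The values of $c$ and $C$ may change between lines.

## 2. Problem Formulation

**Comparison model and assumptions.**

- *Preference scores.* An instance consists of scores $\theta\in[0,1]^n$, $n\ge2$, and winning probabilities $M_{ij}=1-M_{ji}$. It is fixed before the graph is drawn.

- *Pairwise comparisons.* We observe $\mathcal G\sim\mathcal G_{n,p}$ and $L$ comparisons on each edge. All comparisons are independent given $\mathcal G$, and $i$ beats $j$ with probability $M_{ij}$. The fraction won by $i$ is $y_{ij}=1-y_{ji}$.

- *Nearly BTL instances.* Let $s\ge1$ be an integer and let $0<\eta\le1/10$. The class $\mathcal N_{s,\eta}$ consists of the instances with
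$$M_{ij}=\sigma\big(\theta_i-\theta_j+g(\theta_i-\theta_j)\big),$$
where $g$ is an unknown odd $C^\infty$ function with $|g|,|g'|,\dots,|g^{(s)}|\le\eta$. The choice $g=0$ is the BTL model with weights $w_i=e^{\theta_i}$.

- *Regular instances.* For $\kappa\ge1$, the class $\mathcal R_\kappa$ consists of the instances with
$$\kappa^{-1}(\theta_i-\theta_j)\le M_{ik}-M_{jk}\le\kappa(\theta_i-\theta_j)\quad\text{for all }k\text{ whenever }\theta_i\ge\theta_j.\tag{2}$$

Since $0.9\,\sigma'(1.1)>1/6$, we have $\mathcal N_{s,\eta}\subseteq\mathcal R_6$. After rescaling the scores, the BTL and Thurstone models with any fixed score range are also regular.

**Performance metric and goal.** Fix $1\le K<n$ and $0<\Delta\le1$. We consider instances whose $K$th and $(K+1)$th largest scores differ by at least $\Delta$. In the BTL model, this gap agrees up to a constant factor with the separation measure of Jang et al.

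For a class $\mathcal C$, let $P_e^*(\mathcal C)$ be the minimax probability of failing to return the top-$K$ set on such instances. The probability includes the randomness of the graph. The *sample complexity* is

$$S_\Delta(\mathcal C)=\min\Big\{\tbinom n2pL:\ L\in\mathbb Z^+,\ P_e^*(\mathcal C)\le 1/n\Big\},$$

with $\min\emptyset=\infty$. An error probability of order $1/n$ is what Theorem 3 of Jang et al. guarantees when its density constant is large.

## 3. Main Results

Define

$$h=\max\{\Delta,L^{-1/2}\},\qquad q=\frac{\Delta^2}{h^2}=\min\{1,L\Delta^2\},$$

$$\rho_s=\min\{1,\max(p,\,np\,h^{1/s})\},\qquad \mathcal I_s=np\,q\,\rho_s.$$

We write $\rho=\rho_1$, and note that $\mathcal I_1$ is the quantity $\mathcal I$ in (1). When the scores are evenly spread, $\rho$ is roughly the fraction of one item's opponents that lie within score distance $h$ of some opponent of another given item.

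We begin with the sufficient condition.

**Theorem 1.** *For every $\kappa\ge1$ there are constants $c_1,c_2$ such that, if $\mathcal I\ge c_1\log n$, Algorithm 1 returns the top-$K$ set of every instance in $\mathcal R_\kappa$ with gap at least $\Delta$, with probability at least $1-e^{-c_2\mathcal I}$. Given the $y_{ij}$, it uses $O(n^3)$ operations.*

The algorithm and the proof are in Section 5. The following converse matches this bound when $s=1$.

**Theorem 2.** *For every $s$ and $\eta$ there is a constant $c_3$ such that, for all $K$, $L$, $\Delta$ and $1/n\le p\le1/2$,*

$$P_e^*(\mathcal N_{s,\eta})\ge\frac1{25}\exp(-c_3\mathcal I_s).$$

The proof is in Section 6. Thus a small $C^1$ neighborhood of the BTL model is as hard, in order, as the whole regular class.

Repetitions beyond $L=\Delta^{-2}$ do not increase $\mathcal I$. Up to that point, their value passes through three phases:

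$$\mathcal I=\begin{cases}npL\Delta^2,& L\le(np)^2,\\ (np)^2\sqrt L\,\Delta^2,&(np)^2\le L\le n^2,\\ np^2L\Delta^2,& L\ge n^2.\end{cases}$$

In the first phase, the uncertain link costs only a constant factor. In the last, only common opponents matter. Solving for $L$ gives the sample complexity.

**Theorem 3.** *Let $\kappa\ge6$ and $\mathcal N_{1,\eta}\subseteq\mathcal C\subseteq\mathcal R_\kappa$. There are constants $c_4,c_5$ with the following property. Suppose that $n\ge1000$, $c_5\log n/n\le p\le1/2$ and $\Delta\le\sqrt{\log n/(np)}$. Put $\Gamma=\max\{np^2,(np)^2\Delta\}$.*

*(a) If $\Gamma\le c_4\log n$, then $S_\Delta(\mathcal C)=\infty$.*

*(b) If $\Gamma\ge c_5\log n$, then*

$$S_\Delta(\mathcal C)\asymp\frac{n\log n}{\Delta^2}\,\max\left\{1,\ \min\Big\{\frac1p,\ \frac{\log n}{(np)^3\Delta^2}\Big\}\right\}.$$

The proof is in Section 7. The upper limit on $\Delta$ only ensures that rounding $L$ to an integer does not change the order.

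Jang et al. single out $\Delta\asymp1/n$ as the typical gap among $n$ bounded scores. For that gap, and for $\log n/n\lesssim p\le1/2$, the sample complexities compare as follows. The boundaries hold up to constant factors.

| Edge probability | Exact BTL (Chen et al., 2019) | Nearly BTL (Theorem 3) |
|---|---|---|
| below $\sqrt{\log n/n}$ | $n^3\log n$ | $\infty$ |
| between $\sqrt{\log n/n}$ and $(\log n/n)^{1/3}$ | $n^3\log n$ | $n^2\log^2n/p^3$ |
| above $(\log n/n)^{1/3}$ | $n^3\log n$ | $n^3\log n$ |

So the dense regime is exactly where ranking at this gap is possible. At its lower boundary, every scheme needs about $\sqrt{n/\log n}$ times the BTL sample size.

Our last result shows that the spectral method falls short of these limits.

**Theorem 4.** *For every $s$ and $\eta$ there is a function $g$, admissible for $\mathcal N_{s,\eta}$ and independent of $n$, with the following property. Suppose that $K=1$, $p\to0$, $np/\log n\to\infty$ and $\Delta\sqrt{np}\to0$. Then there are scores with gap $\Delta$ on which Rank Centrality errs with probability at least $1/2-o(1)$, for every sequence $L=L_n$.*

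The proof is in Section 8. By Theorem 1, gaps of order $\sqrt{\log n/(np\min\{L,(np)^2\})}$ can be resolved. Hence, in this range of $p$, Rank Centrality is suboptimal on $\mathcal N_{s,\eta}$ whenever $L/\log n\to\infty$.

**Remark 1.** No finite amount of smoothness removes the need for density. We have $\mathcal I_s\le\max\{np^2,(np)^2\Delta^{1/s}\}$ for every $L$. For $\Delta\le n^{-s}$, Theorem 2 therefore gives $P_e^*\ge\frac1{25}e^{-c_3np^2}$, regardless of $L$.

**Remark 2.** Algorithm 1 need not know $\Delta$. The quantity $\mathcal I$ is continuous and nondecreasing in $\Delta$. Running the algorithm with the smallest $\Delta$ for which $\mathcal I\ge c_5\log n$ gives error at most $1/n$ for that gap and all larger ones.

## 4. Conclusion and Future Work

We determined how far the optimal BTL guarantee for top-$K$ ranking extends to an uncertain link. It holds for up to order $(np)^2$ repetitions per pair and deteriorates polynomially afterwards. For small gaps, ranking is impossible outside the dense regime.

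Three questions remain. First, our bounds match for polynomially small and smaller error probabilities. If one asks only that the error vanish, they leave a gap between $\mathcal I\to\infty$ and $\mathcal I\gtrsim\log n$. Second, we do not claim that Theorem 2 is tight for $s\ge2$. Third, our hard instances have only two items near the top-$K$ boundary, and the limits for evenly spaced scores may be different.

## 5. Proof of Theorem 1

### 5.1 Algorithm Description

A *panel* is a family of $B$ disjoint blocks of $m$ items each. It is *$\epsilon$-tight* if at least $B/2$ of its blocks have a *core*, meaning at least $m/2$ items whose scores differ pairwise by at most $\epsilon$. A panel of singletons is $\epsilon$-tight for every $\epsilon$, and every panel is $1$-tight.

Let $\phi(z)=\max\{-1,\min\{1,z\}\}$. Two items $i,j$ outside a panel hold a *duel at accuracy $\epsilon$* as follows. Suppose that, in a given block, $i$ has exactly one neighbor $k$ and $j$ has exactly one neighbor $k'$, possibly with $k=k'$. That block contributes

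$$X=\phi\Big(\frac{y_{ik}-y_{jk'}}{9\kappa\epsilon}\Big).$$

Every other block contributes $X=0$. Item $i$ wins if the sum over blocks is positive, and $j$ wins if it is negative. Ties go to the smaller index.

The algorithm uses a tight panel to sort a fresh group of items, and that group becomes a tighter panel. When $nh\ge2400$, let $\tau\ge0$ be the largest integer with $4^{-\tau}\ge h$. For $0\le t\le\tau$, set

$$n_t=\frac{n2^{t-\tau}}8,\qquad m_t=\Big\lfloor\min\Big\{\frac1p,\frac{n_t4^{-t}}{300}\Big\}\Big\rfloor,\qquad B_t=\Big\lfloor\frac{n_t}{m_t}\Big\rfloor .$$

Since $n_t4^{-t}\ge nh/8\ge300$, we have $1\le m_t\le1/p$ and $B_t\ge300\cdot4^t$. Since $\mathcal I\le n$, taking $c_1$ large ensures that $n\ge12$. Hence $\sum_tn_t\le n/4\le\lfloor n/3\rfloor$.

**Algorithm 1 (Matched Duels).**

1. Fix three disjoint parts of $[n]$, each of size $\lfloor n/3\rfloor$.
2. Build a *final panel* inside each part.
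   - If $nh<2400$, use all singletons of the part and put $\epsilon_*=h$.
   - Otherwise, fix disjoint subsets $V_0,\dots,V_\tau$ of the part with $|V_t|=B_tm_t$. Cut $V_0$, in index order, into a panel $\mathcal P_0$ with blocks of size $m_0$. For $t=0,\dots,\tau-1$, let all pairs in $V_{t+1}$ duel on $\mathcal P_t$ at accuracy $4^{-t}$. Sort $V_{t+1}$ by number of wins and cut it into consecutive blocks of size $m_{t+1}$ to obtain $\mathcal P_{t+1}$. Use $\mathcal P_\tau$ as the final panel and put $\epsilon_*=4^{-\tau}$.
3. Let every pair in $[n]$ duel at accuracy $\epsilon_*$, on the final panel of the first part that contains neither item.
4. Output the $K$ items with the most wins in Step 3.

There are $O(n^2)$ duels in total, and each costs $O(n)$ operations.

### 5.2 Proof Outline

We use three lemmas, which are proved in the following subsections.

**Lemma 1.** *Fix an $\epsilon$-tight panel with $mp\le1$ and $\epsilon\ge L^{-1/2}$. Let $i,j$ lie outside it, with $\theta_i-\theta_j\ge\delta$ for some $0<\delta\le\epsilon$. Then $i$ loses their duel at accuracy $\epsilon$ with probability at most*

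$$\exp\big(-c_0B(mp)^2\delta^2/\epsilon^2\big),\qquad c_0=10^{-6}\kappa^{-4}.$$

In a tournament, a *$\delta$-upset* is a pair whose scores differ by at least $\delta$ and whose lower-scored item wins.

**Lemma 2.** *Let $1/\delta$ be an integer and let $B\ge100/\delta$. Suppose that a tournament on $N=Bm$ items has at most $10^{-4}\delta N^2$ $\delta$-upsets. Then sorting by wins and cutting into consecutive blocks of size $m$ gives a $3\delta$-tight panel.*

**Lemma 3.** *If $c_1$ is large enough, each final panel is $\epsilon_*$-tight with probability at least $1-n^3e^{-c\mathcal I}$.*

We first estimate the exponent in Lemma 1. Suppose that $nh\ge2400$ and put $\Lambda=(np)^24^{-\tau}$. Then

$$\mathcal I\le np\rho=\min\{np,(np)^2h\}\le\min\{np,\Lambda\}.\tag{3}$$

We have $n_tp=2^t\sqrt\Lambda/8$, and $\lfloor x\rfloor\ge x/2$ for $x\ge1$. Therefore

$$B_t(m_tp)^2\ge\frac14\min\Big\{n_tp,\frac{(n_tp)^24^{-t}}{300}\Big\}\ge10^{-5}\min\{2^t\sqrt\Lambda,\Lambda\}.\tag{4}$$

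Since $2^\tau\sqrt\Lambda=np$, inequalities (3) and (4) show that each final panel satisfies $B(mp)^2\ge10^{-5}np\rho$. The same bound holds when $nh<2400$, because then $B\ge n/4$, $m=1$ and $\rho\le2400p$. In both cases $h\le\epsilon_*\le4h$.

A final panel depends only on pairs inside its own part. A duel held on it in Step 3 uses only pairs with one endpoint outside that part. We may therefore condition on the panel and apply Lemma 1 with $\delta=\Delta$. On a tight panel, a given top-$K$ item loses to a given item outside the top $K$ with probability at most $\exp(-c\,np\rho\,\Delta^2/h^2)=e^{-c\mathcal I}$.

By Lemma 3 and a union bound, no such loss occurs with probability at least $1-4n^3e^{-c\mathcal I}$. On that event, every top-$K$ item has at least $n-K$ wins, and every other item has at most $n-K-1$. The output is then correct. Taking $c_1$ large absorbs the factor $4n^3$ and proves Theorem 1. ∎

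### 5.3 Proof of Lemma 1

Put $T=9\kappa\epsilon$ and

$$\Phi(u,v)=\mathbb E\,\phi\big((Y_u-Y'_v)/T\big),$$

where $LY_u\sim\mathrm{Bin}(L,u)$ and $LY'_v\sim\mathrm{Bin}(L,v)$ are independent. Since $\phi$ is odd, $\Phi(u,v)=-\Phi(v,u)$.

In a given block, every ordered pair $(k,k')$ is the pair of unique neighbors of $i$ and $j$ with the same probability,

$$p_*=p^2(1-p)^{2(m-1)}\ge p^2/8.$$

The inequality uses $mp\le1$. Antisymmetry gives $\sum_{k,k'}\Phi(M_{jk},M_{jk'})=0$, where $k$ and $k'$ range over the block. Hence

$$\mathbb EX=p_*\sum_{k,k'}\big[\Phi(M_{ik},M_{jk'})-\Phi(M_{jk},M_{jk'})\big].\tag{5}$$

Let $Z=U/L-Y'_v$, where $U\sim\mathrm{Bin}(L-1,u)$ is independent of $Y'_v$. Differentiating the binomial probabilities gives

$$\partial_u\Phi(u,v)=L\,\mathbb E\Big[\phi\Big(\frac{Z+1/L}T\Big)-\phi\Big(\frac ZT\Big)\Big]\ge\frac1T\,\mathbb P\big[|Z|\le T-1/L\big].\tag{6}$$

As $M_{ik}\ge M_{jk}$, every term in (5) is nonnegative. In particular, a poorly matched block never favors $j$ on average.

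Now let $k,k'$ lie in a core. Take $v=M_{jk'}$ and $u\in[M_{jk},M_{jk}+\delta/\kappa]$. By (2), this interval lies inside $[M_{jk},M_{ik}]$, and $|M_{jk}-M_{jk'}|=|M_{kj}-M_{k'j}|\le\kappa\epsilon$. Since $1/L\le L^{-1/2}\le\epsilon$,

$$\mathbb E|Z|\le|u-v|+\frac1L+\sqrt{\operatorname{Var}Z}\le(\kappa+3)\epsilon\le4\kappa\epsilon .$$

Also $T-1/L\ge8\kappa\epsilon$. By Markov's inequality, the right side of (6) is at least $1/(2T)$. The corresponding term of (5) is thus at least $\delta/(18\kappa^2\epsilon)$.

There are at least $Bm^2/8$ ordered core pairs. Put $\nu=Bm^2p_*$ and $z=\delta/(144\kappa^2\epsilon)$. Summing over blocks gives

$$\sum\mathbb EX\ge\nu z,\qquad\sum\mathbb EX^2\le\nu .$$

The blocks contribute independently, $|X|\le1$, and $e^{-x}\le1-x+x^2$ for $|x|\le1$. Therefore

$$\mathbb P\Big[\sum X\le0\Big]\le\mathbb E\,e^{-(z/2)\sum X}\le e^{-\nu z^2/4}.$$

The lemma follows from $\nu\ge B(mp)^2/8$ and $32\cdot144^2<10^6$. ∎

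### 5.4 Proof of Lemma 2

Divide $[0,1]$ into $1/\delta$ consecutive cells of length $\delta$, and let $\ell(i)$ be the index of the cell containing $\theta_i$. Put $R=\delta N/100\ge1$. Call an item *typical* if:

- it takes part in at most $R$ upsets;
- it beats more than $R$ items of its own cell;
- it loses to more than $R$ items of its own cell.

At most $2\cdot10^{-4}\delta N^2/R=0.02N$ items violate the first condition. If $x$ items of one cell violate the second, counting the games among them gives $\binom x2\le xR$, so $x\le2R+1\le3R$. The third condition is symmetric. In total, at most $0.02N+6R/\delta=0.08N$ items are atypical.

A typical item $i$ loses to at most $R$ items $k$ with $\ell(k)\le\ell(i)-2$, and its wins in its own cell outnumber those losses. Together with the symmetric statement for higher cells, this gives

$$\#\{k:\ell(k)\le\ell(i)-2\}<\mathrm{wins}(i)<\#\{k:\ell(k)\le\ell(i)+1\}.$$

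Hence, for typical $i$ and $j$,

$$\mathrm{wins}(i)\le\mathrm{wins}(j)\quad\Longrightarrow\quad\ell(i)\le\ell(j)+2.\tag{7}$$

Order the blocks by increasing wins. Call a block *wide* if two of its typical items have cell indices differing by at least $3$. By (7), the smallest cell index of a typical item increases strictly from each wide block to the next wide block. So there are at most $1/\delta\le0.01B$ wide blocks.

At most $0.16B$ blocks contain more than $m/2$ atypical items. In each of the remaining blocks, of which there are at least $0.83B$, the typical items number at least $m/2$ and lie in three consecutive cells. They form a core of width at most $3\delta$. ∎

### 5.5 Proof of Lemma 3

Only the case $nh\ge2400$ needs proof. The panel $\mathcal P_0$ is $1$-tight. Condition on the construction up to $\mathcal P_t$, and suppose that $\mathcal P_t$ is $4^{-t}$-tight. The pairs between $V_t$ and $V_{t+1}$ have not yet been examined.

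Put $N=|V_{t+1}|$ and $\delta=4^{-t}/12$. Then $B_{t+1}\ge100/\delta$ and $3\delta=4^{-(t+1)}$. By Lemma 2, it suffices to show that there are at most $10^{-4}\delta N^2$ $\delta$-upsets. By Lemma 1 and (4), each pair is a $\delta$-upset with probability at most

$$u_t=\exp\big(-c\min\{2^t\sqrt\Lambda,\Lambda\}\big).$$

If $2^t\ge\sqrt\Lambda$, a union bound shows that there is no upset with probability at least $1-n^2e^{-c\Lambda}$.

Suppose instead that $2^t<\sqrt\Lambda$. Partition the pairs of $V_{t+1}$ into at most $N$ matchings. Duels in the same matching use disjoint data and are independent. Put $x=10^{-4}\delta N$. By the Chernoff bound, a given matching contains at least $x$ upsets with probability at most $(eNu_t/x)^x$.

By (3), $\Lambda\ge c_1\log n$. For large $c_1$, this gives

$$eN/x=12e\cdot10^4\cdot4^t\le u_t^{-1/2}$$

uniformly in $t$. Moreover, $N\ge n_{t+1}/2$ implies $2^tx\ge c\,n2^{-\tau}\ge c\sqrt\Lambda$. The probability for one matching is thus at most $u_t^{x/2}\le e^{-c\Lambda}$. So, with probability at least $1-ne^{-c\Lambda}$, the total number of upsets is at most $Nx=10^{-4}\delta N^2$.

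A union bound over the $\tau\le n$ rounds, together with $\Lambda\ge\mathcal I$, finishes the proof. ∎

## 6. Proof of Theorem 2

We reduce ranking to a test between two hypotheses $\omega\in\{+1,-1\}$. Two items $a,b$ have scores

$$\theta_a=\tfrac12+\tfrac{\omega\Delta}2,\qquad\theta_b=\tfrac12-\tfrac{\omega\Delta}2.$$

The other items, called *opponents*, have scores that do not depend on $\omega$. We place $K-1$ of them above $a$ and $b$, and the rest below. The gap is $\Delta$, and the top-$K$ set determines $\omega$.

We will draw $g$ from a prior. Let $\mathsf A$ be the Hellinger affinity between the resulting laws of $(\mathcal G,y)$ under the two hypotheses. By Lemma 4(a) in the appendix, $P_e^*\ge\mathsf A^2/4$. The graph has the same law under both hypotheses, so $\mathsf A=\mathbb E\,\mathsf A(\mathcal G)$, where $\mathsf A(\mathcal G)$ is the affinity conditional on the graph. We discard the graphs in which $a\sim b$, at the cost of a factor $1-p\ge1/2$.

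Put $\alpha=e^{-L\Delta^2/32}$, so that $1-\alpha\le q$. We repeatedly use $1-x\ge e^{-2x}$ for $0\le x\le1/2$.

Fix a $C^\infty$ function that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and increases in between. Let $A_s\ge1$ bound its first $s$ derivatives in absolute value. Set

$$r=100\,(4A_sh/\eta)^{1/s}.$$

**The case $npr\ge1/8$.** Here $\rho_s\ge c$, and no perturbation is needed. Take $g=0$ and give the opponents scores $0$ or $1$. There are $2(n-2)$ potential edges between $\{a,b\}$ and the opponents. On each, the log-odds differ by $\Delta$ between the hypotheses. Lemma 4(b) gives

$$\mathsf A\ge\tfrac12\big(1-p(1-\alpha)\big)^{2n}\ge\tfrac12e^{-4npq},$$

which proves the theorem in this case.

From now on assume $npr<1/8$. Since $np\ge1$, we have $r<1/8$. Let $J$ be the largest integer with $2^J\le\min\{2n,1/r\}$, and put $m=\lceil n2^{-J}\rceil$. Then $m\le\max\{1,4nr\}$ and $2^Jm\le3n$. Hence

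$$mp\le\tfrac12,\qquad\mu:=2^J(mp)^2\le3np\max\{p,4npr\}\le Cnp\rho_s.\tag{8}$$

**The scores.** Take a complete binary tree with leaves at level $0$ and root at level $J$. Put

$$\gamma_j=\frac{2^{-J}}{100}\Big(\frac32\Big)^j.$$

Each node $v$ at level $j$ receives an inner interval $I_v$ and an outer interval $I_v^+$. The outer interval is obtained by adding a margin of length $\gamma_j$ at both ends of $I_v$. The inner interval of a leaf has length $2\gamma_0$. The inner interval of any other node consists of the outer intervals of its two children, placed side by side.

The outer interval of the root has length

$$2^J\gamma_0\Big(4+2\sum_{j=1}^J(3/4)^j\Big)\le\frac1{10}.$$

Place it inside $[0.3,0.4]$. The margins of all nodes have pairwise disjoint interiors.

Let $x_u$ be the center of $I_u$ for each leaf $u$. Assign the opponents to leaves, with at most $m$ per leaf. An opponent at leaf $u$ has score $\frac12+x_u$ if it is one of the $K-1$ upper opponents, and $\frac12-x_u$ otherwise.

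**The prior on the link.** Rescaling the step function on each margin gives, for each node $v$ at level $j$, a smooth function $0\le\varphi_v\le1$. It equals $1$ on $I_v$, vanishes outside $I_v^+$, and satisfies $|\varphi_v^{(k)}|\le A_s\gamma_j^{-k}$ for $1\le k\le s$.

Put $\beta_j=\eta\gamma_j^s/A_s$. Since $2^{-J}\ge r$,

$$\beta_j\ge4h(3/2)^j.\tag{9}$$

Independently for each node $v$ at level $j$, draw $\xi_v$ from the density $\beta_j^{-1}\cos^2(\pi x/(2\beta_j))$ on $[-\beta_j,\beta_j]$. Define

$$g(x)=\sum_v\xi_v\big(\varphi_v(x)-\varphi_v(-x)\big).$$

At any point, at most one node per level contributes to $g$, so $|g|\le\eta\sum_j\gamma_j\le\eta$. Because the margins are disjoint, at most one node in total contributes to $g^{(k)}$ for $1\le k\le s$. Hence $|g^{(k)}|\le\eta\max_j\gamma_j^{s-k}\le\eta$. Every instance drawn thus belongs to $\mathcal N_{s,\eta}$.

The scores of two opponents differ by at most $0.1$ or by at least $0.6$, and $g$ vanishes there. Comparisons between opponents therefore depend on neither $\omega$ nor $\xi$, and can be ignored.

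Consider an edge $e$ between $\{a,b\}$ and an opponent at leaf $u$. Its absolute score difference is $x_u+\omega\chi_e\Delta/2$ for a fixed sign $\chi_e\in\{+1,-1\}$. Each opponent has one potential edge of each sign. Since $\Delta\le h\le\beta_0\le\gamma_0$, this difference lies in $I_u$. The log-odds that the higher-scored endpoint wins are therefore

$$x_u+\frac{\omega\chi_e\Delta}2+\sum_{v\succeq u}\xi_v,\tag{10}$$

where the sum runs over $u$ and its ancestors.

**Absorbing the hypothesis into the link.** Fix a graph in which $a\not\sim b$. Call a node *mixed* if the edges present at the leaves of its subtree include both signs, and *pure* otherwise. A pure node is *maximal* if it is the root or its parent is mixed.

If $v$ is a maximal pure node with at least one edge in its subtree, let $t_v$ be $\Delta$ times the common sign of those edges. Put $t_v=0$ for all other nodes. Now reveal to the observer the variables

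$$\xi'_v=\xi_v+\omega t_v/2.$$

This can only decrease the affinity.

The path from a pure leaf to the root contains exactly one maximal pure node. So for an edge at a pure leaf, (10) equals $x_u+\sum_{v\succeq u}\xi'_v$, which does not involve $\omega$. All ancestors of a mixed leaf are mixed. So for an edge at a mixed leaf, the log-odds given $\xi'$ differ by exactly $\Delta$ between the hypotheses.

Let $Z$ be the number of edges at mixed leaves. By Lemma 4(b), the affinity of the comparisons given $\xi'$ is at least $\alpha^Z$.

The two laws of $\xi'_v$ are translates of each other by $t_v$. Let $N_j$ be the number of mixed nodes at level $j$. At most $2N_j$ nodes at level $j-1$ are maximal pure. By Lemma 4(c) and (9), the affinity of $\xi'$ is at least $e^{-H}$, where

$$H=\frac{3q}{16}\Big(1+2\sum_{j=1}^JN_j\Big(\frac49\Big)^{j-1}\Big).$$

The term $1$ accounts for the root. We conclude that

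$$\mathsf A(\mathcal G)\ge\alpha^Ze^{-H}.\tag{11}$$

**Averaging over the graph.** A node at level $j$ has at most $2^jm$ potential edges of each sign in its subtree. Hence $\mathbb EN_j\le2^{J-j}(2^jmp)^2=2^j\mu$. Since $\sum_{j\ge1}2^j(4/9)^{j-1}=18$,

$$\mathbb EH\le\tfrac3{16}+7q\mu.\tag{12}$$

Suppose that leaf $u$ carries $e_+$ edges of positive sign and $e_-$ of negative sign. Its contribution $Z_u$ to $Z$ is at most $2e_+e_-$. Thus

$$1-\mathbb E\alpha^{Z_u}\le(1-\alpha)\,\mathbb EZ_u\le2q(mp)^2\le\tfrac12.$$

The leaves are independent, so

$$\mathbb E\alpha^Z\ge e^{-4q\mu}.\tag{13}$$

Both $\alpha^Z$ and $e^{-H}$ are nonincreasing functions of the independent edge indicators. Harris's inequality (Harris, 1960) states that two such functions are nonnegatively correlated. Combining it with Jensen's inequality and (11)–(13) gives

$$\mathsf A\ge\tfrac12\,\mathbb E\alpha^Z\cdot e^{-\mathbb EH}\ge\tfrac12e^{-3/16}e^{-11q\mu}\ge\tfrac25e^{-11q\mu}.$$

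Therefore $P_e^*\ge\frac1{25}e^{-22q\mu}$. By (8), $q\mu\le C\mathcal I_s$, and the theorem follows. ∎

## 7. Proof of Theorem 3

Take $c_5=\max\{1,c_1,1/c_2\}$ and $c_4=\min\{1,1/(2c_3)\}$, where $c_3$ is the constant for $s=1$. By Theorem 1, $\mathcal I\ge c_5\log n$ implies $P_e^*(\mathcal C)\le1/n$. By Theorem 2, $\mathcal I\le c_4\log n$ implies $P_e^*(\mathcal C)\ge n^{-1/2}/25>1/n$.

For real $L>0$, define the increasing function

$$f(L)=\Delta^2\min\big\{npL,\ \max\{np^2L,(np)^2\sqrt L\}\big\}.$$

Then

$$\mathcal I=f(\min\{L,\Delta^{-2}\})=\min\{f(L),np,\Gamma\}.$$

Under the hypothesis of (a), $\mathcal I\le c_4\log n$ for every $L$. This proves (a).

For (b), the solution of $f(L)=\log n$ is

$$L^*=\frac{\log n}{np\Delta^2}\max\Big\{1,\min\Big\{\frac1p,\frac{\log n}{(np)^3\Delta^2}\Big\}\Big\}\ge1.$$

We have $f(tL)\ge\sqrt t\,f(L)$ for $t\ge1$. Hence $\mathcal I\ge c_5\log n$ at $L=\lceil c_5^2L^*\rceil$, while $\mathcal I\le c_4\log n$ for all $L\le c_4^2L^*$. It follows that $S_\Delta(\mathcal C)\asymp n^2pL^*$. ∎

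## 8. Proof of Theorem 4

Fix an admissible $g$ supported on $\pm[0.35,0.45]$, with $g(0.4)>0$. Set $\theta_a=\frac12+\frac\Delta2$ and $\theta_b=\frac12-\frac\Delta2$. Split the other items, called the *bulk*, into two nearly equal halves with scores $0.1$ and $0.2$. Comparisons within the bulk follow the BTL model exactly. Write $d=np$.

Rank Centrality orders the items by a nonzero solution $\pi\ge0$ of the balance equations

$$\pi_i\sum_{j\sim i}y_{ji}=\sum_{j\sim i}\pi_jy_{ij}.\tag{14}$$

Let $\pi^0$ solve these equations on the bulk alone, normalized to have the same sum as the weights $w_k=e^{\theta_k}$. We use two published facts, each valid with probability $1-o(1)$ when $d/\log n\to\infty$.

- In the BTL model with bounded scores, $\max_k|\pi_k^0-w_k|\lesssim\sqrt{\log n/(dL)}$ (Chen et al., 2019, Theorem 3 of the arXiv version).
- The second smallest Laplacian eigenvalue of the bulk graph is at least $d/2$ (Tropp, 2015, Section 5.3).

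In particular, $1\le\pi^0_k\le2$ for large $n$. With probability $1-o(1)$, we also have $a\not\sim b$, and both items have degree at most $2d$. Moreover, for $i\in\{a,b\}$,

$$D_i:=\sum_{k\sim i}y_{ki}=(1+o(1))\,\mathbb ED_a\asymp d.$$

We work on these events.

We first show that $a$ and $b$ barely affect the bulk. Put $f_k=\pi_k/\pi_k^0$ on the bulk, scale $\pi$ so that $\max_kf_k=1$, and let $\bar f$ be the average of $f$. By (14), $\pi_a$ and $\pi_b$ are $O(1)$.

Let $Q_{kl}=\pi_l^0y_{kl}$ for adjacent bulk items, and $Q_{kl}=0$ otherwise. The balance equations for $\pi^0$ say that $\sum_lQ_{kl}=\sum_lQ_{lk}$. At a bulk item $k$, equation (14) therefore reads

$$\sum_lQ_{kl}(f_k-f_l)=z_k,\qquad z_k:=\sum_{i\in\{a,b\},\,i\sim k}(\pi_iy_{ki}-\pi_ky_{ik}).$$

Summing over $k$ gives $\sum_kz_k=0$. The vector $z$ has at most $4d$ nonzero entries, each of size $O(1)$. Since $Q_{kl}+Q_{lk}\ge1$ on every bulk edge,

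$$\frac d4\|f-\bar f\|_2^2\le\frac12\sum_{k,l}Q_{kl}(f_k-f_l)^2=\langle z,f-\bar f\rangle\le C\sqrt d\,\|f-\bar f\|_2 .$$

Thus $\|f-\bar f\|_2=O(d^{-1/2})$. It follows that $\bar f\to1$ and, by the Cauchy-Schwarz inequality, that $\sum_{k\sim i}|f_k-\bar f|=O(1)$ for $i\in\{a,b\}$.

Put $R=\sum_k\pi_k^0M_{ak}/\sum_kM_{ka}$, with both sums over the bulk. For $i\in\{a,b\}$, equation (14) now gives

$$\frac{\pi_i}{\bar f}=R+\frac{\Xi_i}{D_i}+O\Big(\frac1d\Big),\qquad\Xi_i=\sum_k\mathbb 1[k\sim i]\,(\pi_k^0y_{ik}-Ry_{ki}).\tag{15}$$

Condition only on bulk data satisfying the two cited facts. Then $\Xi_a$ and $\Xi_b$ are independent sums of independent bounded terms. Their means are $0$ and $O(d\Delta)=o(\sqrt d)$, respectively. Their variances are $O(d)$, and

$$\operatorname{Var}\Xi_i\ge p(1-p)\sum_kM_{ki}^2\Big(\frac{\pi_k^0M_{ik}}{M_{ki}}-R\Big)^2 .$$

The ratio $\pi_k^0M_{ik}/M_{ki}$ tends uniformly to $e^{1/2}$ on one half of the bulk and to $e^{1/2+g(0.4)}$ on the other. These limits differ, so the variances are at least $cd$.

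By the Berry-Esseen theorem, $(\Xi_a-\Xi_b)/\sqrt d$ is asymptotically centered normal, with variance bounded above and away from zero. By (15),

$$\frac{\mathbb ED_a}{\sqrt d}\cdot\frac{\pi_a-\pi_b}{\bar f}=\frac{\Xi_a-\Xi_b}{\sqrt d}+o_{\mathbb P}(1).$$

Hence $\mathbb P[\pi_b>\pi_a]\to1/2$. All estimates are uniform in $L$, which proves the theorem. ∎

## Appendix A. Hellinger Affinity (Lemma 4)

The affinity of two probability measures is $\mathsf A(P,Q)=\int\sqrt{dP\,dQ}$. It is multiplicative over independent coordinates, and it does not decrease when coordinates are hidden (see Tsybakov, 2009, Chapter 2).

**Lemma 4.**

*(a) Every test between $P$ and $Q$ errs with probability at least $\mathsf A(P,Q)^2/4$ under one of them.*

*(b) Two Bernoulli laws whose log-odds differ by $\Delta$ have affinity at least $e^{-\Delta^2/32}$.*

*(c) Let $f(x)=\beta^{-1}\cos^2(\pi x/(2\beta))$ on $[-\beta,\beta]$, and $f=0$ elsewhere. If $|t|\le\beta/2$, the affinity of $f$ and $f(\cdot+t)$ is at least $e^{-3t^2/\beta^2}$.*

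**Proof.** (a) The two error probabilities sum to at least $\int\min(dP,dQ)$. By the Cauchy-Schwarz inequality,

$$\mathsf A^2\le\int\min(dP,dQ)\int\max(dP,dQ)\le2\int\min(dP,dQ).$$

(b) Let $\Psi(x)=\log(1+e^x)$. For log-odds $x\pm\Delta/2$, the logarithm of the affinity equals

$$\Psi(x)-\tfrac12\Psi(x+\Delta/2)-\tfrac12\Psi(x-\Delta/2).$$

This is at least $-\Delta^2/32$, because $\Psi''\le1/4$.

(c) The function $\sqrt f$ is absolutely continuous, and $\|(\sqrt f)'\|_2^2=\pi^2/(4\beta^2)$. Hence

$$1-\mathsf A=\tfrac12\big\|\sqrt f-\sqrt{f(\cdot+t)}\big\|_2^2\le\frac{\pi^2t^2}{8\beta^2}\le\frac12.$$

The claim follows from $1-x\ge e^{-2x}$ on $[0,1/2]$. ∎
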